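# A RANDOMIZED RATIO TEST: NEARLY LINEAR CONSTRAINT GENERATION FOR WELL-CONDITIONED LINEAR PROGRAMS WITH ARBITRARY REAL COSTS

Claude

*Autonomous unpublished manuscript*

The Hungarian method alternates between a restricted problem and a ratio test, which supplies the next constraint. We give a randomized ratio test of this kind for linear programs with $d$ variables and $N$ constraints. Each constraint computes its ratio from its own slacks and the earlier step lengths. Suppose that the program is feasible, a starting basis is given, and all nonzero tableau entries of the constraint vectors and the objective have absolute values in $[1/\kappa,\kappa]$. Then an exact optimum is reached after $O(d\log^4N\log(N\kappa))$ generated constraints in expectation. This bound is independent of the right-hand sides, or costs, which may be arbitrary reals. For totally unimodular matrices with a polynomially bounded integral objective it is $O(d\log^5N)$. The bounds count constraints and restricted problems, not arithmetic operations.

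## 1. Introduction

Schmid [14] showed that Kuhn's Hungarian method [11] moves across the faces of the dual transportation polyhedron, whereas the simplex algorithm is confined to its edges. A covering-step obtains a direction from a few distinguished constraints. A reduction-step follows this direction until a ratio test produces a new constraint. We ask how few steps a method of this form needs, and we ask it for general linear programs.

The simplest such scheme is constraint generation, known also as Kelley's method [10] and, in dual form, as column generation [7]. One optimizes over the constraints found so far and adds a violated one. With the usual choice of cuts, this can take exponentially many steps on convex problems [13, Section 3.3].

There are two classical remedies. The first replaces the optimum of the restricted problem by a centre of a localization set, see [16]. Each digit of accuracy then costs a number of cuts nearly linear in $d$. This gives efficient communication protocols for linear programs [17], and nearly optimal ones for matching and transshipment with polynomially bounded integer data [2]; see also [4]. For an exact solution, however, the number of cuts depends on the encoding length of the right-hand sides. The method of Dadush, Végh and Zambelli [6] uses $O(d^2\log(d/\delta))$ calls of a separation oracle. Its condition number $\delta$ is independent of the objective, but involves the right-hand sides. The second remedy is Clarkson's random reweighting [5]. It applies to all real data, but draws samples of order $d^2$.

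We show that a suitable ratio test gives a nearly linear bound without any centring. The bound is $O(d\log^4N\log(N\kappa))$ for feasible programs with a starting basis (Theorem 6.3). Like Tardos' bound [15], it is independent of the right-hand sides, but it depends logarithmically on the conditioning of the matrix and of the objective. If some optimal basis has positive multipliers, only the tableau of that one basis matters (Theorem 6.1). For normalized constraints and *arbitrary* trial points in a ball of radius $R$, an $\varepsilon$-feasible average is reached in $O(d\log^4N\log(R/\varepsilon))$ expected steps, with no condition number (Corollary 5.5).

To our knowledge, no bound nearly linear in $d$ and independent of the right-hand sides was known for general totally unimodular programs. Nor do we know one for a rule of this local kind with uncentred trial points. Our test asks more than a separation oracle does, since every constraint keeps a short summary of its past slacks.

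Several ingredients are borrowed. Raising the sampling probability of violated constraints is Clarkson's idea. Moving from an inner point towards the restricted optimum occurs in the in-out method [1]. The proof uses the entropy estimate of Bourgain, Lindenstrauss and Milman [3], the online selection rule of Woodruff and Yasuda [18] run backwards in time, and an encoding argument in the spirit of Moser [12].

## 2. The linear programming problem

Let $a_1,\dots,a_N$ be nonzero vectors spanning $\mathbb R^d$, where $N\ge2$. Let $b\in\mathbb R^d$, and let $c_1,\dots,c_N$ be real costs.

**Problem P.** Find $y_1,\dots,y_N\ge0$ such that
$$\sum_e c_ey_e=\min,\qquad \sum_e y_ea_e=b.$$

**Problem D.** Find $x\in\mathbb R^d$ such that $b\cdot x=\max$ and
$$s_e(x):=c_e-a_e\cdot x\ge0,\qquad e=1,\dots,N. \tag{2.1}$$

Constraint $e$ is *violated* by $x$ if $s_e(x)<0$. We write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. The symbol $\log$ denotes the binary logarithm, and $L=\lceil\log N\rceil$. All constants in $O(\cdot)$ are absolute.

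A *basis* is a set $B$ of $d$ indices whose vectors are linearly independent. It is a *starting basis* if the coordinates of $b$ with respect to these vectors are nonnegative. It is *feasible* if the point defined by $s_f(x)=0$, $f\in B$, satisfies (2.1). A feasible starting basis is *optimal*.

Let $\kappa\ge1$ be the least number such that, with respect to every basis, all nonzero coordinates of $a_1,\dots,a_N$ and $b$ have absolute values in $[1/\kappa,\kappa]$. It is at most the circuit imbalance of these $N+1$ vectors, cf. [8]. It does not depend on the costs.

## 3. The method of random tolerances

Every constraint $e$ has $L$ coins, and all coins are independent. The $i$-th coin succeeds with probability
$$p_i=2^{i-L},\qquad i=1,\dots,L.$$
If $\ell_e$ is the number of the first successful coin, the *tolerance* of $e$ is $\tau_e=\ell_e/(2L)$. Thus $\tau_e\le\frac12$.

The constraint also carries a *credit* $u_e$, initially $1$, and a *wear* $w_e$, initially $0$. Some constraints are *marked*. The initial set of marked constraints is prescribed, and marks are never removed. The following two steps alternate.

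*Trial-step:* Choose a point $x$ satisfying all marked constraints. If there is none, or if $x$ violates no constraint, stop.

*Reduction-step:* Determine
$$\alpha=\min\Bigl\{\frac{(\tau_e-w_e)\,u_e}{s_e^-(x)}:\ s_e(x)<0\Bigr\}, \tag{3.1}$$
and put, for all $e$,
$$u_e\leftarrow u_e+\alpha s_e^+(x),\qquad w_e\leftarrow w_e+\alpha s_e^-(x)/u_e. \tag{3.2}$$
Mark every constraint with $w_e=\tau_e$.

For each $e$, at most one of the two numbers in (3.2) changes. A constraint that has had much slack in the past wears slowly when it is violated. Each reduction-step has $\alpha>0$ and marks at least one new constraint. Hence the number of reduction-steps is at most the number of new marks, which is at most $N$.

The main choice of trial point is an optimum of the *restricted problem*, that is, Problem D with the marked constraints only. In Sections 3–5 any choice is allowed. It may depend on the data, on the earlier trial points, step lengths and marks, and on independent random numbers, which we regard as fixed. It may not otherwise depend on the coins.

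Let $x_k$ and $\alpha_k$ belong to the $k$-th reduction-step. After any number of steps put
$$\sigma_e=1+\sum_k\alpha_ks_e(x_k).$$

**Lemma 3.1.** *After any number of reduction-steps, the last of which may be cut short, we have*
$$\sigma_e\ge\tfrac12u_e\qquad\text{and}\qquad\sum_k\alpha_k|s_e(x_k)|\le\tfrac32u_e .$$

**Proof.** By (3.2), $\sum_k\alpha_ks_e^+(x_k)=u_e-1$. The credit never decreases, so $\sum_k\alpha_ks_e^-(x_k)\le u_ew_e\le u_e/2$. Both assertions follow. ∎

## 4. Approximation of violated sets

In this section and the next we assume that $\|a_e\|\le1$ for all $e$, in the Euclidean norm. We fix a point $\hat x$ and a number $\Lambda\ge2$, both independent of the coins, and put
$$q=d\log\Lambda .$$
We shall prove a bound $O(qL^4)$ for a number of marks. This is trivial if $q>N$, so the lemmas assume $q\le N$.

A *frame* $F$ is a list of affine functions on $\mathbb R^d$. It begins with the $d$ coordinates of $(x-\hat x)/\Lambda$. It continues with at most $6q$ functions of the form $s_e(x)/2^\nu$, where $\nu$ is an integer and $0\le\nu\le\log\Lambda$. Define
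$$Q_F=\sum_{\varphi\in F}\nabla\varphi\,\nabla\varphi^{T},\qquad \mu_F(e)=(a_e^TQ_F^{-1}a_e)^{1/2},\qquad v_F(x)=\sum_{\varphi\in F}|\varphi(x)| .$$
The Cauchy–Schwarz inequality gives
$$|a_e\cdot z|\le\mu_F(e)(z^TQ_Fz)^{1/2}\le\mu_F(e)\sum_{\varphi\in F}|\nabla\varphi\cdot z|.$$
Consequently, for all $x$ and $x'$,
$$|s_e(x)-s_e(x')|\le\mu_F(e)\bigl(v_F(x)+v_F(x')\bigr). \tag{4.1}$$

The next lemma shows that the strongly violated constraints lie in a violated set with a short description.

**Lemma 4.1.** *For each frame $F$ and each integer $j\ge0$ there is a family $\mathcal V(F,j)$ of at most $\exp(O(2^jL))$ sets of constraints with the following property. For every $x$ and every $\beta>0$ with $\beta\ge2v_F(x)$, some $V\in\mathcal V(F,j)$ satisfies*
$$\{e:s_e(x)<-2^{1-j}\beta\mu_F(e)\}\subseteq V\subseteq\{e:s_e(x)<0\}. \tag{4.2}$$

**Proof.** We begin with an entropy estimate, following [3]. Put
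$$|z|_1=\sum_{\varphi\in F}|\nabla\varphi\cdot z|,\qquad |z|_2=(z^TQ_Fz)^{1/2},\qquad |z|_\infty=\max_g|g\cdot z|,$$
where $g$ runs through the vectors $\nabla\varphi$ and $a_e/\mu_F(e)$. There are $M\le8N$ such vectors, and each satisfies $g^TQ_F^{-1}g\le1$. Hence
$$|z|_\infty\le|z|_2\le|z|_1,\qquad |z|_2^2\le|z|_1|z|_\infty .$$

Let $Z_0=\{0\}$. For $j\ge1$, let $Z_j$ be a maximal subset of $\{|z|_1\le1\}$ whose points have mutual $|\cdot|_\infty$-distances greater than $2^{-j}$. For every $j\ge0$, each point of $\{|z|_1\le1\}$ is within $|\cdot|_\infty$-distance $2^{-j}$ of $Z_j$.

Fix $z_0\in Z_j$, and consider the points $z\in Z_{j+1}$ with $|z-z_0|_\infty\le2^{-j}$. They satisfy $|z-z_0|_2^2\le2^{1-j}$. With $D=\{z':|z'|_\infty\le2^{-j-2}\}$, the sets $z-z_0+D$ are disjoint. Let $\Gamma$ be the Gaussian probability measure with density proportional to $\exp(-|z'|_2^2/(2\theta))$, where
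$$\theta=\frac{4^{-j-2}}{2\ln(4M)} .$$
Each functional $g$ has variance at most $\theta$, so a union bound gives $\Gamma(D)\ge\frac12$. Since $D=-D$, averaging the density over opposite points of $D$ gives
$$\Gamma(z-z_0+D)\ge \exp\Bigl(-\frac{|z-z_0|_2^2}{2\theta}\Bigr)\Gamma(D)\ge\tfrac12(4M)^{-2^{j+5}} .$$
Therefore $|Z_{j+1}|\le2(4M)^{2^{j+5}}|Z_j|$, and $|Z_j|\le\exp(O(2^jL))$.

Now fix a point $x_F$ minimizing $v_F$. Let $\mathcal V(F,j)$ consist of the sets
$$\{e:s_e(x_F+\beta z)<-2^{-j}\beta\mu_F(e)\},\qquad z\in Z_j,\quad\beta>0 .$$
For fixed $z$, each of the $N$ conditions is an affine inequality in $\beta$. So each $z$ contributes at most $2N+1$ sets.

If $\beta\ge2v_F(x)$, then $|x-x_F|_1\le v_F(x)+v_F(x_F)\le\beta$. Choose $z\in Z_j$ within $|\cdot|_\infty$-distance $2^{-j}$ of $(x-x_F)/\beta$. Then
$$|s_e(x)-s_e(x_F+\beta z)|\le2^{-j}\beta\mu_F(e)\quad\text{for all }e,$$
which gives (4.2). ∎

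The families $\mathcal V(F,j)$ are now fixed. They do not depend on the coins.

## 5. The number of reduction-steps

We regard each reduction-step as a continuous movement, whose length grows from $0$ to $\alpha$. The $i$-th coin of $e$ is tossed only when $w_e$ reaches $i/(2L)$. Simultaneous tosses are made in the order of the indices. The step ends at the first moment at which a toss succeeds. This is the same random process as in Section 3.

The moments of tossing divide the run into at most $NL$ *intervals*. In the next three lemmas, $x_t$ and $\alpha_t$ denote the trial point and the length of interval $t$. Both are determined by the earlier tosses. Let $u_e(t)$ be the credit at the end of interval $t$, and put
$$\omega_e(t)=s_e^-(x_t)/u_e(t).$$
During interval $t$ the wear of $e$ increases by $\alpha_t\omega_e(t)$. Let $T$ be the number of intervals $t$ for which
$$\sum_{t'\le t}\alpha_{t'}\|x_{t'}-\hat x\|\le\Lambda. \tag{5.1}$$
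Runs with $T=0$ contribute nothing to the counts below.

**Lemma 5.1.** *For every run there are frames $F_1,\dots,F_T$, each an initial segment of its predecessor, such that*
$$\mu_{F_t}(e)\le u_e(t)\quad\text{for all }e\text{ and }t\le T, \tag{5.2}$$
*and, with $v_t=v_{F_t}(x_t)$,*
$$\sum_{t\le T}\alpha_tv_t\le19q. \tag{5.3}$$

**Proof.** We use the rule of [18] in reverse time. Start with the list $F$ of the $d$ coordinates of $(x-\hat x)/\Lambda$. For $t=T,T-1,\dots,1$ inspect each constraint $e$. Choose $\nu$ with $2^\nu\le u_e(t)<2^{\nu+1}$, and append $s_e/2^\nu$ if $\mu_F(e)>2^\nu$. Let $F_t$ be the list after all inspections for $t$.

After its inspection, $e$ satisfies $\mu_F(e)\le2^\nu$. Further appending can only decrease $\mu_F(e)$. This proves (5.2). Since always $\mu_F(e)\le\Lambda$, every appended function has $2^\nu<\Lambda$.

Appending $s_e/2^\nu$ multiplies $\det Q_F$ by $1+4^{-\nu}\mu_F(e)^2>2$, and increases the trace by at most $1$. After $\xi d$ functions have been appended, we therefore have
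$$2^{\xi d}\Lambda^{-2d}\le\det Q_F\le(\Lambda^{-2}+\xi)^d .$$
Thus $2^\xi\le\Lambda^2(1+\xi)$. If $\xi\ge6$, then $1+\xi\le2^{\xi/2}$, whence $\xi\le4\log\Lambda$. In every case $\xi d\le6q$, so the lists are frames.

By (5.1), each of the first $d$ functions contributes at most $1$ to the sum in (5.3). A function $s_e/2^\nu$ appended for $t$ belongs to $F_1,\dots,F_t$. By Lemma 3.1 it contributes at most $\frac32u_e(t)/2^\nu<3$. The total is at most $d+18q\le19q$. ∎

A *stage* is a maximal sequence of intervals with the same frame. There are at most $7q$ stages.

Because the costs are arbitrary, the rates $\omega_e(t)$ need not be bounded by a multiple of $v_t$. One exceptional set in each stage repairs this.

**Lemma 5.2.** *There are numbers $\beta_t\ge2v_t$ with $\sum_{t\le T}\alpha_t\beta_t=O(q)$, and for each stage at most one exceptional pair $(t^*,W)$, such that:*

(i) *$t^*$ belongs to the stage, $W\in\mathcal V(F_{t^*},0)$, and $x_{t^*}$ violates all constraints in $W$;*

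(ii) *for $t$ in the stage, $\omega_e(t)\le\beta_t$ unless $t\le t^*$ and $e\in W$.*

**Proof.** Consider a stage with frame $F$. If $\omega_e(t)\le2v_t$ for all $e$ throughout the stage, put $\beta_t=2v_t$ and use no exceptional pair.

Otherwise let $t^*$ be the last interval of the stage in which some constraint $f$ has
$$\gamma:=\omega_f(t^*)>2v_{t^*}.$$
Let $W$ be given by Lemma 4.1 with $x=x_{t^*}$, $\beta=\gamma$ and $j=0$. Then (i) holds. Within the stage put $\beta_t=2v_t+3\gamma$ for $t\le t^*$, and $\beta_t=2v_t$ for $t>t^*$.

For $t>t^*$, (ii) holds by the choice of $t^*$. For $t\le t^*$ and $e\notin W$, (4.1) and (4.2) give
$$s_e^-(x_t)\le(2\gamma+v_t+v_{t^*})\mu_F(e)\le\beta_t\mu_F(e).$$
Now (ii) follows from (5.2).

Applying (4.1) and (5.2) to $f$, we obtain for each $t\le t^*$ in the stage
$$\gamma\le\frac{|s_f(x_t)|}{u_f(t^*)}+v_t+\frac\gamma2 .$$
Multiply by $\alpha_t$ and sum over these $t$. Lemma 3.1 yields $\gamma\sum\alpha_t\le3+2\sum\alpha_tv_t$. Summing over the stages, we get
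$$\sum_{t\le T}\alpha_t\beta_t\le 63q+8\sum_{t\le T}\alpha_tv_t=O(q).\qquad∎$$

Let $n_i$ be the number of constraints whose $i$-th coin has been tossed by the end of interval $T$.

**Lemma 5.3.** *Let $1\le i<L$. With probability at least $1-1/N$ we have $p_in_{i+1}=O(qL^3)$.*

**Proof.** Write $p=p_i$. Let $X(t)$ be the set of constraints whose $i$-th coin is tossed at the end of an interval with number less than $t$. The frames of Lemma 5.1 depend on the whole run. We therefore first prove an estimate that holds for all frames at once.

A *record* $R$ consists of a frame $F$ and a finite list of entries $(t,F',j,V)$. In each entry, $1\le t\le NL$, the frame $F'$ is an initial segment of $F$, $0\le j\le L$, and $V\in\mathcal V(F',j)$. The *weight* $|R|$ is the sum of $2^j$ over the entries.

Since $\log\Lambda\le N$, there are $\exp(O(qL))$ frames. For a given weight $n$ there are at most $2^n$ sequences of values $j$. By Lemma 4.1, an entry with given $j$ can be chosen in $\exp(O(2^jL))$ ways. Hence there are at most $\exp(C_0L(q+n))$ records of weight $n$, with an absolute constant $C_0$.

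Put
$$U(R)=\bigcup_{(t,F',j,V)\in R}\bigl(V\cap X(t)\bigr).$$
Call $R$ *clean* if the $i$-th coin of every member of $U(R)$ fails. Fix $R$. When the $i$-th coin of $e$ is about to be tossed, we already know whether $e\in U(R)$: this depends only on $e$ and on the number of the interval just ended. So for every $\zeta>0$,
$$\Pr\bigl[R\text{ is clean and }|U(R)|\ge\zeta\bigr]\le(1-p)^\zeta\le\exp(-p\zeta).$$
Let $C=C_0+2$. Since $\sum_{n\ge0}\exp(-2L(q+n))\le1/N$, with probability at least $1-1/N$ we have
$$p\,|U(R)|\le CL(q+|R|)\quad\text{for every clean record }R. \tag{5.4}$$

Consider a run satisfying (5.4). For $t\le T$ with $\beta_t>0$, and $0\le j\le L$, let $V(t,j)$ be the set given by Lemma 4.1 for $F_t$, $x_t$ and $\beta_t$. Put $K=2CL$.

We construct a record $R$ with frame $F_1$. Begin with the entries $(t^*,F_{t^*},0,W)$ of the exceptional pairs. As long as some $t$ and $j$ satisfy
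$$\bigl|(V(t,j)\cap X(t))\setminus U(R)\bigr|>K2^j/p, \tag{5.5}$$
append $(t,F_t,j,V(t,j))$. This process ends, since $U(R)$ grows each time. Let $U$ be the final set $U(R)$.

In every entry, $V$ consists of constraints violated by $x_t$. These are unmarked during interval $t$, so none of their earlier tosses has succeeded. Hence $R$ is clean. By (5.5), $|R|\le7q+p|U|/K$. Inserting this in (5.4), we find
$$p|U|\le16CLq. \tag{5.6}$$

Now let $t\le T$ and $e\in X(t)\setminus U$. The exception in Lemma 5.2(ii) cannot occur, because it would give $e\in W\cap X(t^*)\subseteq U$. Thus $\omega_e(t)\le\beta_t$.

If $\omega_e(t)>2^{1-j}\beta_t$, then $e\in V(t,j)$ by (5.2) and (4.2). Since (5.5) no longer holds, there are at most $K2^j/p$ such constraints. For each $j=2,\dots,L$, the rates in $(2^{1-j}\beta_t,\,2^{2-j}\beta_t]$ therefore sum to at most $4K\beta_t/p$. The remaining rates sum to at most $N2^{1-L}\beta_t\le2\beta_t$. So
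$$\sum_{e\in X(t)\setminus U}\omega_e(t)\le(4KL/p+2)\beta_t. \tag{5.7}$$

Between its $i$-th and $(i+1)$-th toss, a constraint belongs to $X(t)$ and gains wear $1/(2L)$. Consequently
$$n_{i+1}\le|U|+2L\sum_{t\le T}\alpha_t\sum_{e\in X(t)\setminus U}\omega_e(t).$$
By (5.6), (5.7) and Lemma 5.2, the right-hand side is $O(qL^3/p)$. ∎

We return to the numbering by reduction-steps.

**Theorem 5.4.** *Let $\|a_e\|\le1$ for all $e$, and let the costs be arbitrary reals. Fix $\hat x\in\mathbb R^d$ and $\Lambda\ge2$. Call reduction-step $k$ early if*
$$\sum_{k'\le k}\alpha_{k'}\|x_{k'}-\hat x\|\le\Lambda .$$
*For every choice of trial points allowed in Section 3, the expected number of constraints marked in early steps is $O(d\log^4N\log\Lambda)$.*

**Proof.** Each of these marks is a successful toss made by the end of interval $T$. Whether a given coin is tossed by then is decided before its outcome is seen. The expected number of these successes is therefore $\sum_ip_i\,\mathbb E n_i$.

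The first term is at most $p_1N\le2$. Since $n_{i+1}\le N$, Lemma 5.3 gives
$$p_{i+1}\mathbb En_{i+1}=2p_i\mathbb En_{i+1}=O(qL^3).$$
The sum is $O(qL^4)$. ∎

Put $A_k=\alpha_1+\dots+\alpha_k$ and $\bar x_k=(\alpha_1x_1+\dots+\alpha_kx_k)/A_k$.

**Corollary 5.5.** *Let $\|a_e\|\le1$ for all $e$, let all trial points lie in a fixed ball of radius $R$, and let $0<\varepsilon\le R/2$. After an expected number $O(d\log^4N\log(R/\varepsilon))$ of reduction-steps, either the method has stopped, or $s_e(\bar x_k)\ge-\varepsilon$ for all $e$.*

**Proof.** Take the centre of the ball as $\hat x$, and $\Lambda=R/\varepsilon$. All steps with $A_k\le1/\varepsilon$ are early. Once $A_k>1/\varepsilon$, Lemma 3.1 gives $s_e(\bar x_k)=(\sigma_e-1)/A_k>-\varepsilon$. ∎

If Problem D is feasible and the trial points are restricted optima, then $b\cdot\bar x_k$ is moreover at least its optimal value.

## 6. Exact solution

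We drop the assumption on $\|a_e\|$. From now on Problem D is feasible, and a starting basis $B_0$ is marked initially. Every restricted problem then has an optimum, and we use such optima as trial points. When the method stops, the last trial point solves Problem D. Optimal multipliers of the last restricted problem solve Problem P. Only the number of steps is in question.

Let $B$ be an optimal basis, and write
$$b=\sum_{f\in B}y_fa_f,\qquad a_e=\sum_{f\in B}\rho_{ef}a_f .$$
If all $y_f$ are positive, we define
$$\chi(B)=\Bigl(\sum_{f\in B}y_f\Bigr)\max_{e,f}\frac{|\rho_{ef}|}{y_f}.$$
Since $\rho_{ff}=1$, we have $\chi(B)\ge d$.

**Theorem 6.1.** *Let $B$ be an optimal basis with positive multipliers, and let the trial points be optima of the restricted problems. Then the method solves Problems P and D with an expected number $O(d\log^4N\log(2\chi(B)))$ of marks.*

**Proof.** Let $x^*$ be the optimal point belonging to $B$. A restricted problem is a relaxation of Problem D, so
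$$\sum_{f\in B}y_fs_f(x_k)=b\cdot(x^*-x_k)\le0 .$$
Hence $\sum_fy_f\sigma_f\le\sum_fy_f$ throughout the run. Lemma 3.1 gives
$$\sum_k\alpha_k\sum_{f\in B}y_f|s_f(x_k)|\le3\sum_{f\in B}y_f\sigma_f\le3\sum_{f\in B}y_f. \tag{6.1}$$

The reduction-step uses only slacks, so it is unaffected by a linear change of variables. Let $M=\sqrt d\,\max_{e,f}|\rho_{ef}|/y_f$, and take $My_f\,a_f\cdot x$, $f\in B$, as new variables. The vector of constraint $e$ becomes $(\rho_{ef}/(My_f))_{f\in B}$, which has norm at most $1$. In the new variables, (6.1) implies
$$\sum_k\alpha_k\|x_k-x^*\|\le3\sqrt d\,\chi(B).$$
Thus every step is early for $\hat x=x^*$ and $\Lambda=3\sqrt d\,\chi(B)$. Apply Theorem 5.4. ∎

To deal with vanishing multipliers we break ties at random. Choose once, independently of the coins,
$$h=\sum_{f\in B_0}\xi_fa_f,$$
where the $\xi_f$ are independent and uniform in $[0,1]$. Among the optima of each restricted problem, take one that maximizes $h\cdot x$. We call this *random tie-breaking*. The number $\eta=1/(2d\kappa^2)$ will be used in the analysis only.

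**Lemma 6.2.** *With random tie-breaking, every trial point maximizes $(b+\eta h)\cdot x$ subject to the marked constraints. With probability at least $1-1/N$, Problem D with objective $b+\eta h$ has an optimal basis $B$ with positive multipliers and $\chi(B)\le8d^4\kappa^5N$.*

**Proof.** Let $x$ be a trial point. The restricted polyhedron has finitely many vertices, and $b$ and $h$ are bounded above on it. So $x$ is optimal for $b+\eta'h$ whenever $\eta'>0$ is small enough. Some basis of marked constraints is optimal for the restricted problem along a sequence of values $\eta'\to0$.

Let $y^0$ and $y^1$ be the coordinates of $b$ and $h$ in that basis. For each $f$, either $y_f^0\ge1/\kappa$, or $y_f^0=0$ and $y_f^1\ge0$. Also $|y_f^1|\le d\kappa$. Hence $y^0+\eta'y^1$ is nonnegative and has the same support for all $0<\eta'\le\eta$. By complementary slackness, $x$ has zero slack on this support. So $x$ is optimal for $\eta'=\eta$ as well.

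For the second assertion, increase the costs slightly and generically. The polyhedron (2.1) becomes simple, and every basis that is feasible for the new costs is feasible for the old ones. The cones generated by these bases have disjoint interiors and cover the cone generated by all $a_e$.

Let $\delta=\eta/(2d^2\kappa N)$. On the interior of the cone of each such basis $B$ define
$$\Psi(g)=g+\delta\sum_{f\in B}a_f .$$
This map translates each open cone into itself. It is therefore injective and preserves volume. Every vector in its image, taken as objective, has an optimal basis whose multipliers all exceed $\delta$.

In the coordinates of $B_0$, the vector $b+\eta h$ is uniform in a cube of side $\eta$. The map $\Psi$ changes each coordinate by at most $\delta d\kappa$. So it maps almost all of the concentric cube of side $\eta-2\delta d\kappa$ into the first cube. The probability that $b+\eta h$ lies in the image of $\Psi$ is thus at least
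$$(1-2\delta d\kappa/\eta)^d\ge1-1/N .$$
In this event $\delta<y_f\le\kappa+\eta d\kappa\le2\kappa$ and $|\rho_{ef}|\le\kappa$. Hence $\chi(B)\le2d\kappa^2/\delta=8d^4\kappa^5N$. ∎

**Theorem 6.3.** *Let Problem D be feasible, with arbitrary real costs, and let a starting basis be given. The method with random tie-breaking solves Problems P and D exactly. The expected number of marks, and hence of reduction-steps, is*
$$O\bigl(d\log^4N\,\log(N\kappa)\bigr).$$
*The method requires no knowledge of $\kappa$.*

**Proof.** Condition on $h$. If the basis of Lemma 6.2 exists, apply Theorem 6.1 to the objective $b+\eta h$. The other case has probability at most $1/N$ and involves at most $N$ marks. ∎

**Corollary 6.4.** *Let the matrix with rows $a_e$ be integral, with all subdeterminants at most $\Delta$ in absolute value. Let the costs be arbitrary reals.*

(i) *If $b\ne0$ is integral, then under the hypotheses of Theorem 6.3 the expected number of marks is $O(d\log^4N\log(N\Delta\|b\|_1))$.*

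(ii) *Without those hypotheses, solvability of (2.1) is decided, and a solution is found if one exists, with $O(d\log^4N\log(N\Delta))$ marks in expectation.*

**Proof.** (i) Cramer's rule gives $\kappa\le\Delta\|b\|_1$.

(ii) Maximize $-z$ subject to $a_e\cdot x-z\le c_e$ and $-z\le0$. This problem is feasible, and its subdeterminants are at most $(d+1)\Delta$ in absolute value. The last constraint, together with any basis of the original system, is a starting basis. Apply (i). The system (2.1) is solvable exactly when the optimal value is $0$. ∎

Theorem 6.1 can be useful even when $\kappa$ is arbitrarily large.

**Corollary 6.5.** *Consider a Markov decision problem with $d$ states, $N$ state-action pairs and discount factor $0\le\lambda<1$. For arbitrary real costs and transition probabilities, the method solves it after marking an expected number $O(d\log^4N\log(2d/(1-\lambda)))$ of actions.*

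**Proof.** The standard linear program has $b=(1,\dots,1)$. For an action $e$ at state $i$ with transition vector $P_e$, the vector $a_e$ is the $i$-th unit vector minus $\lambda P_e$. Every policy is a starting basis, and an optimal policy is an optimal basis.

If $P$ is the transition matrix of that policy, then $(I-\lambda P)^{-1}=\sum_{k\ge0}\lambda^kP^k$. This gives $y_f\ge1$, $\sum_fy_f=d/(1-\lambda)$ and $|\rho_{ef}|\le1/(1-\lambda)$. Hence $\chi\le d/(1-\lambda)^2$. ∎

Since each ratio is computed locally, these bounds are also bounds on communication. We use a model as in [9], where the messages are input constraints and bits.

**Corollary 6.6.** *Under the hypotheses of Theorem 6.3, let the constraints be divided between two parties. Suppose both know $b$, $N$ and the constraints of $B_0$, and share random numbers. They can solve Problems P and D by exchanging an expected number $O(d\log^4N\log(N\kappa))$ of constraints, with $O(\log(2L))$ further bits per constraint.*

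**Proof.** Both parties maintain the marked constraints, the trial points and the step lengths. In each reduction-step, each party sends a constraint $e$ that minimizes (3.1) over its own share, together with $\ell_e$. If it has no violated constraint, it says so instead.

From the common history both parties can recompute $u_e$ and $w_e$, and hence $\alpha$. Any other constraints attaining $\alpha$ are then sent as well. At most one of the constraints sent in a step remains unmarked. ∎

## 7. Geometrical interpretation

Consider the $m\times n$ transportation problem of [14], with positive integral supplies and demands, each of total $r\ge2$. We allow real costs. Fix one column variable at zero. Then $d=m+n-1$, $N=mn\le r^2$, and the matrix is totally unimodular. The north-west corner rule gives a starting basis. By Corollary 6.4, the expected number of reduction-steps is $O((m+n)\log^4(mn)\log r)$.

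All trial points except the last are infeasible. Nevertheless the method traces a feasible path, as the Hungarian method does.

**Proposition 7.1.** *For the transportation problem, let $z_k$ be obtained from $\bar x_k$ by subtracting $1/A_k$ from every row variable. Then $z_k$ is an interior point of the polyhedron (2.1). For $k\ge2$ it lies on the segment from $z_{k-1}$ to $x_k$, and $b\cdot z_k>b\cdot z_{k-1}$.*

**Proof.** After step $k$ we have $s_e(z_k)=\sigma_e/A_k$, which is positive by Lemma 3.1. By definition, $A_kz_k=A_{k-1}z_{k-1}+\alpha_kx_k$. Finally, $b\cdot x_k$ is at least the optimal value, and the interior point $z_{k-1}$ has a smaller value than the optimum. ∎

The Hungarian method takes its direction from the zeros of the current slack matrix and proceeds to the boundary. The present method takes its direction from the marked entries and halts short of the boundary, when some entry has used up its random tolerance. Only the final segment, from the last $z_k$ to the last trial point, reaches the boundary. It ends at an optimum.

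**Remark 7.2.** For this ratio test, the factor $d\log\kappa$ in the number of marks is necessary up to a factor $O(\log(2L))$. Let $N=d(n+1)$ and $\delta=1/(4L)$. Maximize the sum of the $d$ coordinates of $x$ subject to
$$\delta^kx^{(j)}\le\delta^k(n-k),\qquad j=1,\dots,d,\quad k=0,\dots,n,$$
with the constraints $k=0$ as starting basis. Here $\kappa=(4L)^n$.

Suppose that the constraints of coordinate $j$ have so far been marked in order, up to $k_0$. For $k_0<k<n$, the constraints $(j,k)$ and $(j,k+1)$ have always been violated, so both have credit $1$. The violation of the second has always been at most $2\delta$ times that of the first. At the end of the current step its wear is therefore at most $\delta$, which is below every tolerance. Thus the constraints continue to be marked in order, and all $dn=d\log\kappa/\log(4L)$ of those with $k\ge1$ are generated.

We do not know whether another rule, with ratios computed locally, achieves $d\,(\log N)^{O(1)}$ marks for every linear program.

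## References

[1] W. Ben-Ameur and J. Neto, Acceleration of cutting-plane and column generation algorithms: applications to network design, Networks 49 (2007) 3–17.

[2] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay and D. Nanongkai, Nearly optimal communication and query complexity of bipartite matching, in: Proc. FOCS (2022); arXiv:2208.02526.

[3] J. Bourgain, J. Lindenstrauss and V. Milman, Approximation of zonoids by zonotopes, Acta Math. 162 (1989) 73–141.

[4] Y. Cheng, T. Jiang, P. Sawettamalya and H. Yu, On the communication complexity of maximum matching and negative-weight shortest paths, arXiv:2607.05751 (2026).

[5] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995) 488–499.

[6] D. Dadush, L.A. Végh and G. Zambelli, On finding exact solutions of linear programs in the oracle model, in: Proc. SODA (2022); arXiv:2606.11820.

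[7] G.B. Dantzig and P. Wolfe, Decomposition principle for linear programs, Oper. Res. 8 (1960) 101–111.

[8] F. Ekbatani, B. Natura and L.A. Végh, Circuit imbalance measures and linear programming, arXiv:2108.03616 (2021).

[9] D. Kane, R. Livni, S. Moran and A. Yehudayoff, On communication complexity of classification problems, in: Proc. COLT (2019).

[10] J.E. Kelley, The cutting-plane method for solving convex programs, J. Soc. Indust. Appl. Math. 8 (1960) 703–712.

[11] H.W. Kuhn, The Hungarian method for the assignment problem, Naval Res. Logist. Quart. 2 (1955) 83–97.

[12] R.A. Moser, A constructive proof of the Lovász local lemma, in: Proc. STOC (2009).

[13] Yu. Nesterov, Introductory Lectures on Convex Optimization (Kluwer, Boston, 2004).

[14] H.J. Schmid, A geometrical interpretation of the Hungarian method, Discrete Math. 21 (1978) 297–308.

[15] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, Oper. Res. 34 (1986) 250–256.

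[16] P.M. Vaidya, A new algorithm for minimizing convex functions over convex sets, Math. Programming 73 (1996) 291–341.

[17] S.S. Vempala, R. Wang and D.P. Woodruff, The communication complexity of optimization, in: Proc. SODA (2020).

[18] D.P. Woodruff and T. Yasuda, High-dimensional geometric streaming in polynomial space, in: Proc. FOCS (2022).
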